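\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title{Phylogenetic Mixture Models That Fill the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\calm}{\mathcal{M}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\begin{abstract}
A mixture of general Markov models on a binary tree generically determines that
tree, even with exponentially many components. We ask how many components are
needed before the mixture produces every distribution of site patterns, so that
no data can contradict the tree. For binary trees with $n$ leaves and
$\kappa\ge3$ states the answer is $\kappa^{n-2}/n$ up to absolute constant
factors, in agreement with a parameter count. For two states it depends on the
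shape of the tree. It has order $2^n/n$ for caterpillars and order
$2^n\log\log n/(\log n)^2$ for balanced trees, and these are the extremes among
binary trees. For arbitrary trees and fixed $\kappa$ it is, up to a factor
$O(\log n)$, equal to $\kappa^n$ divided by the size of the largest subtree of
maximum degree at most $\kappa$. These results concern exact fit: to approximate
every distribution within a fixed total variation error, $O(2^n/n)$ two-state
components suffice on any binary tree.
\end{abstract}

\maketitle

\section{Introduction}

A statistical model can be tested against data only if there is some
distribution it fails to produce. Mixture models tend to lose this property as
components are added. In phylogenetics the loss has a concrete meaning: once a
mixture on a tree $T$ produces every distribution of site patterns, it mimics
every process on every other tree, and no alignment, however long, can be used
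to reject $T$.

Much is known about smaller mixtures. Special parameter choices can make one
tree mimic another \cite{MS,SSH}. Nevertheless, Rhodes and Sullivant \cite{RS}
proved that an $r$-component mixture of $\kappa$-state general Markov models on
a common $n$-leaf binary tree has generically identifiable parameters when
$r<\kappa^{\lceil n/4\rceil-1}$, and their method has been carried over to other
substitution models \cite{KS}. In the opposite direction, identifiability fails
once the parameters outnumber the dimension of the probability simplex
\cite{CFK}, which happens at about $\kappa^{n-2}/n$ components. Counts of this
kind were used in \cite{ARS} to predict when mimicking becomes unavoidable. A
general theorem on secant varieties \cite{BC} shows that, for large binary
trees, the count is asymptotically correct about when the mixture becomes
full-dimensional.

A full-dimensional model may still obey inequalities, however. We therefore
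study the \emph{filling number} $\phi_\kappa(T)$, the least $r$ for which every
distribution of site patterns is an $r$-component mixture on $T$. The closest
earlier work is that of Mont\'ufar \cite{Mon}, who showed that $\kappa^{n-1}$
product distributions suffice to represent every distribution, and that this
number is necessary when $\kappa$ is a prime power. The general Markov model on
any tree contains all mixtures of $\kappa$ product distributions, and on the
star tree it contains nothing else. So $\phi_\kappa(T)\le\kappa^{n-2}$, and on
the star tree the parameter count is wrong by a factor of order $n$. For binary
trees, we know of no result narrowing this gap.

\smallskip

Our aim is to find where in the gap the truth lies. Logarithms are to base $2$,
and $\lambda(n)=(\log n)^2/\log\log n$.

\begin{thm}\label{thm:binary}
Let $T$ be a binary tree with $n\ge3$ leaves.
\begin{enumerate}
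\item If $\kappa\ge3$, then
$$\frac{\kappa^{n-2}}{2n}\le\phi_\kappa(T)\le\frac{48\,\kappa^{n-2}}{n}.$$
\item If a longest path in $T$ has $L$ vertices, then
$$c_1\,\frac{2^n}{L}\cdot\frac{\log L}{\log n}\le\phi_2(T)\le
c_2\,\frac{2^n}{L+\lambda(n)},$$
where $c_1,c_2$ are positive absolute constants.
\end{enumerate}
\end{thm}

For DNA or protein characters on binary trees, then, the parameter count is
right up to a constant. For two-state characters it need not be. Part (2) gives
$\phi_2(T)=\Theta(2^n/L)$ when $L\ge n^\epsilon$ for a fixed $\epsilon>0$, and
$\phi_2(T)=\Theta(2^n/\lambda(n))$ when $L=O(\log n)$. With the known heights of
random trees \cite{Dev,FO}, this settles the standard families (in probability,
for the random ones):
\begin{center}
\begin{tabular}{lcc}
tree & order of $L$ & order of $\phi_2(T)$\\ \hline
caterpillar & $n$ & $2^n/n$\\
uniformly random & $\sqrt n$ & $2^n/\sqrt n$\\
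balanced, or Yule & $\log n$ & $2^n\log\log n/(\log n)^2$
\end{tabular}
\end{center}
For intermediate $L$, each of the two bounds in part (2) is attained up to a
constant by some trees.

One consequence concerns phylogenetic invariants. For $n\ge5$, mixtures of at
least $2^n/(n+1)$ two-state product distributions form a full-dimensional set
\cite{CGG}. So on a large balanced tree, for all $r$ from $2^n/(2n+2)$ up to a
constant times $2^n/\lambda(n)$, the two-state mixture has no nontrivial
invariants and yet omits an open set of distributions.

What is special about two states is that they are fewer than the edges at a
vertex. Our second theorem makes this precise. Let $L_\kappa(T)$ be the largest
number of vertices in a subtree of $T$ of maximum degree at most $\kappa$. Thus
$L_2(T)$ is the number $L$ above, while $L_\kappa(T)=2n-2$ if $T$ is binary and
$\kappa\ge3$.

\begin{thm}\label{thm:general}
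Let $\kappa\ge2$, and let $T$ be any tree with $n\ge3$ leaves and no vertices of
degree $2$. Then
$$\frac{\kappa^{n-3}}{16\,L_\kappa(T)\log(2\kappa n)}\le\phi_\kappa(T)\le
\frac{16\,\kappa^{n-1}}{L_\kappa(T)}.$$
\end{thm}

\smallskip

We follow \cite{Mon} in obtaining upper bounds from faces of the simplex that
lie in the model, and lower bounds from distributions with restricted support.
Three further ideas are needed. First, the hidden state at a vertex can point
toward the one leaf at which a pattern differs from a fixed pattern. This puts
the face spanned by a Hamming ball inside the model. Second, a component
supported in a random set of patterns has small support, and a component with
small support can use only the parameters on a few subtrees of degree at most
$\kappa$. Third, every dense set of patterns contains product-shaped supports,
which can be used to remove patterns greedily. The last two ideas meet at
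$\lambda(n)$. Section \ref{sec:tools} collects the combinatorial tools, and
Section \ref{sec:main} contains the proofs of the theorems.

The mixtures considered here are far larger than any used in data analysis, and
our results describe the geometry of the models rather than the performance of
a method. In particular, the dependence on the shape of a binary tree is a
matter of exact fit. Theorem \ref{thm:approx} shows that the inequalities
surviving beyond the parameter count rapidly become weak.

\section{Preliminaries}

\subsection{Markov processes and mixtures}

Throughout, $T$ is a tree with leaf set $[n]$, $n\ge3$, and no vertices of
degree $2$. It has at most $2n-2$ vertices. The state set is
$K=\{0,\dots,\kappa-1\}$, a \emph{pattern} is an element of $K^n$, and $\Delta$
is the simplex of distributions on patterns. When $\kappa=2$ we identify $K^n$
with $\ff_2^n$.

A root distribution and a $\kappa\times\kappa$ Markov matrix for each edge
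define a \emph{Markov process} $Z=(Z_v)$ on the vertices of $T$. The general
Markov model $\calm_T\subseteq\Delta$ is the set of resulting distributions at
the leaves. Zero entries are allowed, so $\calm_T$ is compact. We write
$\calm_{T_1}*\dots*\calm_{T_r}$ for the set of convex combinations of one
distribution from each $\calm_{T_i}$, and $\calm_T^r$ when all $T_i$ equal $T$.

We use two standard facts. First, random variables $Z_v$ with at most $\kappa$
values each form a Markov process if and only if, for every internal vertex
$v$, the families of variables in the components of $T-v$ are independent given
$Z_v$. The names of the states at internal vertices do not matter. Second, the
marginal of a distribution in $\calm_T$ on a nonempty set $Y$ of leaves lies in
the general Markov model on the induced tree. Counting parameters, the
nonnegative multiples of these marginals form a semialgebraic set of dimension
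at most
\begin{equation}\label{eq:dim}
\kappa+(2\,\#Y-2)\kappa^2\le 2\kappa^2\,\#Y .
\end{equation}

\subsection{The filling number}

\begin{defn}
The \emph{filling number} $\phi_\kappa(T)$ is the least $r$ with
$\calm_T^r=\Delta$.
\end{defn}

It exists because $\calm_T$ contains all point masses. In convex geometry it is
called the Carath\'eodory number of $\calm_T$.

Although our constructions use degenerate parameters, the filling number does
not depend on allowing them. If $r<\phi_\kappa(T)$, the compact set $\calm_T^r$
omits a nonempty open subset of $\Delta$. If $r\ge\phi_\kappa(T)$, consider the
parameters with all entries and weights positive and all Markov matrices
nonsingular. They are dense, so their image is a dense semialgebraic subset of
$\Delta$, whose complement has lower dimension. Thus $\phi_\kappa(T)$ is also
the least $r$ for which a generic distribution is a mixture of $r$ such
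nondegenerate components.

\begin{defn}
A set $F$ of patterns is \emph{free} for $T$ if every distribution supported in
$F$ belongs to $\calm_T$.
\end{defn}

These are the S-sets of \cite{Mon}. If $r$ free sets cover $K^n$, then
$\phi_\kappa(T)\le r$: shrink them to a partition, and condition the given
distribution on its blocks.

\subsection{Subtrees and rows}\label{subsec:rows}

A \emph{subtree} is a connected subgraph, and subtrees are \emph{disjoint} if
they share no vertex. In a rooted tree, a vertex counts as lying below itself,
and an \emph{antichain} is a set of vertices none of which lies below another.

A binary tree has disjoint subtrees containing at least $s_1,\dots,s_k$ of its
leaves, provided that all $s_i>1$ and
\begin{equation}\label{eq:cut}
2(s_1+\dots+s_k)\le n-1 .
\end{equation}
To see this, root $T$ at a leaf, which we do not count. At step $i$, take a
lowest vertex with at least $s_i$ remaining leaves below it, and detach all that
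remains below it. This uses fewer than $2s_i$ leaves.

\begin{defn}
A \emph{row} of length $m$ is a sequence $C_1,\dots,C_m$ of disjoint subtrees,
each containing a leaf of $T$, with $C_j$ adjacent to $C_{j+1}$. Its
\emph{width} is the least number of leaves of $T$ in any $C_j$. A
\emph{staircase} on the row is a set
$$H=\{0,\ t_1,\ t_1+t_2,\ \dots,\ t_1+\dots+t_m\}\subseteq\ff_2^n,$$
where $t_j$ is a nonzero vector supported on the leaves in $C_j$. A \emph{box}
on $k$ disjoint rows is a set $x^0+H_1+\dots+H_k$, where $x^0\in\ff_2^n$ and
$H_i$ is a staircase on the $i$th row.
\end{defn}

Since the rows involve different leaves, a box is in natural bijection with
$H_1\times\dots\times H_k$. For $k=0$ it is a single pattern.

\section{Codes and Boxes}\label{sec:tools}

Our upper bounds rest on two combinatorial tools. Both are variants of classical
results, and we prove them in the forms we need.

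\subsection{Covering codes}

A \emph{ball} in $[q]^m$ consists of a word and all words differing from it in
one coordinate. The following is a version of the Hamming code construction;
see \cite{CHLL} for the general theory.

\begin{lemma}\label{lem:code}
For all $q\ge2$ and $m\ge1$, the set $[q]^m$ is a union of at most
$8q^{m-1}/m$ balls.
\end{lemma}

\begin{proof}
We first show that, for $b\ge1$ and $e\ge0$, the space $\ff_2^{b+e}$ is a union
of at most $2^{e+1}$ subspaces of dimension $b$. This is clear for $e=0$. If
$1\le e\le b$, map the space linearly onto $(\ff_{2^e})^2$ and take the
preimages of the $2^e+1$ lines through the origin. If $e>b$, write the space as
$U\times\ff_{2^e}$, with $U\subseteq\ff_{2^e}$ of dimension $b$ over $\ff_2$.
The $2^e$ subspaces $\{(u,\alpha u):u\in U\}$, $\alpha\in\ff_{2^e}$, cover all
points with $u\ne0$. By induction, at most $2^{e-b+1}\le2^e$ more cover the rest.

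The lemma is trivial for $m=1$. Otherwise choose $b,e$ with
$2^b\le q<2^{b+1}$ and $2^{e+1}\le m<2^{e+2}$. List the subspaces as
$U_1,\dots,U_m$, with repetition if necessary. Choose surjections
$h_j:[q]\to U_j$ and put $h(x)=\sum_jh_j(x_j)$. For any word $x$ and any
$g\in\ff_2^{b+e}$, the difference $g-h(x)$ lies in some $U_j$, so $x$ can be
moved into $h^{-1}(g)$ by changing only $x_j$. Thus the balls centered in any
one fiber of $h$ cover $[q]^m$. The smallest fiber has at most
$q^m/2^{b+e}\le8q^{m-1}/m$ elements.
\end{proof}

\subsection{Boxes in dense sets}

The \emph{density} of $S\subseteq\ff_2^n$ is $\#S/2^n$. The next proof follows
the iteration in Erd\H{o}s's theorem on complete multipartite hypergraphs
\cite{Erd}. The counting inequality used at each step is due to Katz and Tao
\cite{KT}.

\begin{lemma}\label{lem:box}
Let $0<\delta\le1$. Consider $k$ disjoint rows of length $m$, where the $i$th
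has width at least $(m+1)^i\log(2/\delta)+\log m$. Then every set of density at
least $\delta$ contains a box on these rows.
\end{lemma}

\begin{proof}
Put $\epsilon_i=2(\delta/2)^{(m+1)^i}$, so that $\epsilon_0=\delta$. We show that
if $S$ has density at least $\epsilon_{i-1}$, then there is a staircase $H$ on
the $i$th row for which $\{x:x+H\subseteq S\}$ has density at least
$\epsilon_i$. Applying this for $i=1,\dots,k$ leaves a nonempty set, any element
of which serves as $x^0$.

Let $V_j$ be the space of vectors supported on the leaves in the $j$th subtree
of the row. Choose $\xi_0$ uniformly in $S$, and then successively choose
$\xi_j$ uniformly in $S\cap(\xi_{j-1}+V_j)$. Each $\xi_j$ is uniform on $S$.
Writing $\Ent$ for Shannon entropy,
\begin{align*}
\Ent(\xi_j\mid\xi_{j-1})&=\Ent(\xi_{j-1}\mid\xi_{j-1}+V_j)\\
&\ge\log\#S-\log(2^n/\#V_j)\ge\log(\epsilon_{i-1}\#V_j).
\end{align*}
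By the chain rule, $(\xi_0,\dots,\xi_m)$ takes at least
$\epsilon_{i-1}^{m+1}2^n\prod_j\#V_j$ values. So among all tuples
$(x,t_1,\dots,t_m)\in\ff_2^n\times V_1\times\dots\times V_m$, a fraction at least
$\epsilon_{i-1}^{m+1}\ge2\epsilon_i$ have $x+t_1+\dots+t_j\in S$ for all
$0\le j\le m$. By the assumption on the width, a fraction less than $\epsilon_i$
have some $t_j=0$. Averaging over the remaining choices of $t_1,\dots,t_m$ gives
the staircase.
\end{proof}

\section{Filling Numbers of Mixture Models}\label{sec:main}

We begin with five lemmas. The first two construct components, and the other
three limit what a component can do. The theorems follow by combining them with
the tools of Section \ref{sec:tools}.

\begin{lemma}[Pointer Lemma]\label{lem:pointer}
Fix a pattern $x^0$.
\begin{enumerate}
\item Let $R$ be a subtree of maximum degree at most $\kappa$ whose leaf set $Y$
consists of leaves of $T$. The set $F$ of patterns obtained from $x^0$ by
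changing at most one coordinate in $Y$ is free.
\item Let $T$ be binary, and let $\gamma_1,\dots,\gamma_m$ be disjoint paths,
with $\gamma_j$ joining leaves $a_j\ne b_j$. Let $A$ be a set of at most
$\kappa-3$ states. Let $F_j$ consist of the patterns $x$ that agree with $x^0$
outside $\{a_j,b_j\}$ and have $x_{a_j}\in A$. Then $F=\bigcup_jF_j$ is free.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be any random element of $F$, and put $Z_j=X_j$ at the leaves. We define
$Z_v$ at each internal vertex so that, given $Z_v$, all variables outside one
component of $T-v$ are constant. Then $Z$ is a Markov process.

For (1), let $J$ be the leaf at which $X$ differs from $x^0$, or a fixed element
of $Y$ if $X=x^0$. For an internal vertex $v\in R$, let $Z_v$ be the neighbor of
$v$ in the direction of $J$. It takes at most $\kappa$ values. Given $Z_v$,
consider the components of $T-v$ that do not contain this neighbor. In them,
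every internal vertex of $R$ points toward $v$, and every leaf agrees with
$x^0$. At internal vertices $v\notin R$ let $Z_v$ be constant. For such $v$, all
nonconstant variables lie in the component containing $R$.

For (2), choose an index $J$, as a function of $X$, with $X\in F_J$. Let
$Z_v=X_{a_J}$ if $v\in\gamma_J$, and otherwise let $Z_v$ be the neighbor of $v$
in the direction of $\gamma_J$. There are at most $\#A+3\le\kappa$ values. If
$Z_v$ is a neighbor, argue as in (1). If $Z_v$ is a state in $A$, then $J$ and
$X_{a_J}$ are determined, and only the variable at the leaf $b_J$ can vary.
\end{proof}

With two states a pointer can only move along a path. Several pointers can,
however, move independently.

\begin{lemma}\label{lem:subtract}
Let $\kappa=2$, and let $B=x^0+H_1+\dots+H_k$ be a box on $k$ disjoint rows of
length $m$.
\begin{enumerate}
\item If $\eta_i\in H_i$ are independent random elements, the distribution of
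$x^0+\eta_1+\dots+\eta_k$ lies in $\calm_T$. In particular, every translate of a
staircase is free.
\item If $P$ is a nonnegative function on patterns that is positive on $B$, there
is a positive multiple $Q$ of a distribution in $\calm_T$ such that $Q\le P$,
with equality at $km+1$ or more points of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), let $C_{ij}$ be the $j$th subtree of the $i$th row. Let $W_{ij}=1$ if
$\eta_i$ is a partial sum of at least $j$ steps, and $W_{ij}=0$ otherwise. Put
$Z_v=W_{ij}$ at the internal vertices of $T$ in $C_{ij}$, and $Z_v=0$ at all
other internal vertices. Every variable in $C_{ij}$, including those at leaves,
is a function of $W_{ij}$. Variables outside the rows are constant.

Fix an internal vertex $v$. The rows are independent, and a row not containing
$v$ lies in a single component of $T-v$. Suppose $v\in C_{ij}$. If $W_{ij}=1$,
the nonconstant variables of row $i$ lie in $\bigcup_{l>j}C_{il}$. If
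$W_{ij}=0$, they lie in $\bigcup_{l<j}C_{il}$. Each of these sets lies in a
single component of $T-v$. Hence $Z$ is a Markov process.

For (2), the functions on $B$ of the form
$f(x^0+h_1+\dots+h_k)=\sum_if_i(h_i)$ form a real vector space of dimension
$km+1$. In this space, the inequalities $f(x)\le\log P(x)$, $x\in B$, define a
nonempty polyhedron containing no line. It therefore has a vertex $f$, at which
at least $km+1$ of the inequalities are equalities. Let $Q=2^f$ on $B$ and $Q=0$
elsewhere. By (1), $Q$ is a multiple of a distribution in $\calm_T$.
\end{proof}

We turn to lower bounds. A \emph{key} for a set $F$ of patterns is a nonempty
set $Y$ of leaves such that distinct elements of $F$ have distinct restrictions
to $Y$. The next lemma allows the components to lie on different trees.

\begin{lemma}\label{lem:random}
Let $N=(2\kappa n)^2$, and suppose $\calm_{T_1}*\dots*\calm_{T_r}=\Delta$.
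Suppose that whenever a distribution in some $\calm_{T_i}$ has support of size at
most $N$, this support has a key of size at most $y$. Then
$r\ge\kappa^{n-2}/(4y)$.
\end{lemma}

\begin{proof}
The support of a general Markov distribution is determined by the tree and by
which entries of the parameters vanish. There are at most
$(2n)^{2n}\le2^{2n^2}$ trees on $[n]$, each with at most $2\kappa^2n$ such
entries. So there are at most $2^{N-2}$ supports in all.

Choose $S\subseteq K^n$ uniformly at random. The probability that $S$ contains a
support of size greater than $N$ is at most $1/4$, and the probability that
$\#S\ge\kappa^n/2$ is at least $1/2$. Fix a set $S$ of at least this size that
contains no such support.

For $F\subseteq S$, let $\mathcal C_{i,F}$ consist of the nonnegative multiples
of distributions in $\calm_{T_i}$ with support $F$. If this set is nonempty, then
$\#F\le N$. Marginalization to a key of $F$ is injective on $\mathcal C_{i,F}$,
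so $\dim\mathcal C_{i,F}\le2\kappa^2y$ by \eqref{eq:dim}. In a mixture supported
in $S$, every component of positive weight is supported in $S$. Hence the
nonnegative functions on $S$ are covered by the finitely many semialgebraic sets
$\mathcal C_{1,F_1}+\dots+\mathcal C_{r,F_r}$. Comparing dimensions gives
$\kappa^n/2\le2\kappa^2yr$.
\end{proof}

To bound keys we need a converse to the Pointer Lemma. Let $Z$ be a
$\kappa$-state Markov process on a rooted tree $R$, which may have vertices of
degree $2$. For a vertex $v$, let $X_v$ be the vector of states at the childless
vertices below $v$. Let $Z_v^-$ be the state at the parent of $v$, taken to be
constant if $v$ is the root. Define $\nu(v)$ to be the largest number of values
that $X_v$ takes conditional on a single value of $Z_v^-$. Only values of
positive probability are considered.

\begin{lemma}[Few Subtrees Lemma]\label{lem:few}
Suppose $\nu\le N$ at the root. Let $\mu>1$ be real, and let $I$ be an antichain
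with $\nu(v)\ge\mu$ for all $v\in I$. Then $I$ is covered by at most
$\log N/\log\mu$ subtrees of maximum degree at most $\kappa$.
\end{lemma}

\begin{proof}
Assume $I$ is nonempty, and let $R_I$ consist of the elements of $I$ and their
ancestors. Call a subtree \emph{open at $v$} if its top vertex is $v$ and each of
its vertices has at most $\kappa-1$ children in it. Working upward, we find
integers $a_v,g_v\ge0$ for $v\in R_I$ with two properties.
\begin{enumerate}
\item[(i)] Given any value of $Z_v^-$, the vector $X_v$ takes at least
$\mu^{a_v}$ values. Given some value of $Z_v^-$, it takes at least
$\mu^{a_v+g_v}$.
\item[(ii)] The elements of $I$ below $v$ are covered by $a_v$ subtrees of
maximum degree at most $\kappa$, together with $g_v$ subtrees open at $v$.
\end{enumerate}
At the root, (i) gives $a_v+g_v\le\log N/\log\mu$. Open subtrees have maximum
degree at most $\kappa$, so (ii) then proves the lemma.

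For $v\in I$ take $a_v=0$ and $g_v=1$. Now let $v\in R_I\smallsetminus I$, and let
$w$ range over its children in $R_I$. For each $w$ choose a value $z(w)$ of
$Z_v$ as in the second sentence of (i). For each of the $\kappa$ states $z$ put
$G_z=\sum_{w:\,z(w)=z}g_w$, and define
$$a_v=\sum_wa_w+\min_zG_z,\qquad g_v=\max_zG_z-\min_zG_z .$$

Given $Z_v=z$, the vectors $X_w$ are independent of each other and of $Z_v^-$.
So $X_v$ then takes at least $\mu^{\sum_wa_w+G_z}$ values, whatever the value of
$Z_v^-$. Every value of $Z_v^-$ occurs together with some value of $Z_v$, which
gives the first claim in (i). States of probability zero have $G_z=0$, so the
maximum of $G_z$ is attained at a state of positive probability. That state
occurs together with some value of $Z_v^-$, which gives the second claim.

For (ii), and for each $z$, number from $1$ to $G_z$ the open subtrees belonging
to the children $w$ with $z(w)=z$. For each $i\le\max_zG_z$, join all subtrees
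numbered $i$ through $v$. At most $\kappa$ subtrees are joined, so the result has
maximum degree at most $\kappa$. If $i>\min_zG_z$, at most $\kappa-1$ are joined,
and the result is open at $v$. Together with the other $\sum_wa_w$ subtrees,
these satisfy (ii).
\end{proof}

Let $\Lambda_T(k)$ be the largest number of vertices in a union of at most $k$
paths of $T$.

\begin{lemma}\label{lem:key}
Let $N\ge2$, and let $F$ be the support of a distribution in $\calm_T$, with
$\#F\le N$. Every inclusion-minimal key $Y$ of $F$ satisfies
\begin{equation}\label{eq:key}
\#Y\le2\kappa L_\kappa(T)\log N .
\end{equation}
If $\kappa=2$, then also, for every real $\mu>1$,
\begin{equation}\label{eq:key2}
\#Y\le\Lambda_T\!\left(\frac{2\log N}{\log\mu}\right)+4\mu\log N .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\#Y\ge2$. Take a Markov process giving the distribution, and
restrict it to the subtree $R$ spanned by $Y$, rooted at an internal vertex. At
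the root, $\nu=\#F$.

By minimality, for each $j\in Y$ there are two patterns in $F$ that differ at
$j$ and agree on the rest of $Y$. So enlarging a subset of $Y$ by one leaf
strictly increases the number of restrictions of $F$ to it. Hence the states on
any $A\subseteq Y$ take at least $\#A+1$ joint values. If they are all determined
by a single $Z_v$, it follows that $\#A\le\kappa-1$. In particular:
\begin{enumerate}
\item[($*$)] For each vertex $v$, the children $w$ of $v$ with $\nu(w)=1$ have at
most $\kappa-1$ leaves below them in total.
\end{enumerate}

Let $I$ be the antichain of lowest vertices with $\nu\ge2$, and let $R_I$ consist
of these and their ancestors. Then $R_I$ contains every vertex with $\nu\ge2$,
including the root. By Lemma \ref{lem:few}, $I$ is covered by at most $\log N$
subtrees of maximum degree at most $\kappa$. These subtrees, and the paths from
their top vertices to the root, cover $R_I$. So
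$\#R_I\le2L_\kappa(T)\log N$. Every leaf in $Y$ either belongs to $R_I$, or lies
below a vertex with $\nu=1$ whose parent belongs to $R_I$. By ($*$),
$\#Y\le(\kappa-1)\#R_I$, which proves \eqref{eq:key}.

\smallskip

Now let $\kappa=2$. A path meets an antichain in at most two vertices, so an
antichain as in Lemma \ref{lem:few} has at most $2\log N/\log\mu$ elements. Call a
vertex of $R$ \emph{large} if at least $2\mu$ elements of $Y$ lie below it. No
leaf is large. If the root is not large, \eqref{eq:key2} is immediate, so assume
that it is.

If $v$ is large, $X_v$ takes more than $2\mu$ values, so $\nu(v)\ge\mu$. There
are therefore at most $2\log N/\log\mu$ lowest large vertices. Every large vertex
lies on a path from one of these to the root, so the first term of
\eqref{eq:key2} bounds the number of large vertices.

Each leaf in $Y$ lies below a vertex $w$ that is not large but has a large
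parent. These vertices $w$ form an antichain. By ($*$), those with $\nu(w)=1$
account for at most one leaf per large vertex. Those with $\nu(w)\ge2$ number at
most $2\log N$, and each accounts for fewer than $2\mu$ leaves.
\end{proof}

We can now prove the lower bounds, in a form that covers mixtures on different
trees.

\begin{thm}\label{thm:lower}
Suppose $\calm_{T_1}*\dots*\calm_{T_r}=\Delta$, and $L_\kappa(T_i)\le L$ for all
$i$. Then
$$r\ge\frac{\kappa^{n-3}}{16\,L\log(2\kappa n)}.$$
If $\kappa=2$, then also
$$r\ge\frac{2^n\log L}{288\,L\log(4n)}.$$
\end{thm}

\begin{proof}
Let $N=(2\kappa n)^2$. By \eqref{eq:key}, Lemma \ref{lem:random} applies with
$y=4\kappa L\log(2\kappa n)$, giving the first bound. For the second, note that
$L\ge3$, and take $\mu=\sqrt L$ in \eqref{eq:key2}. Since
$\Lambda_{T_i}(k)\le kL$ and $\log L\le\frac54\sqrt L$, minimal keys have size at
most
$$\frac{4L\log N}{\log L}+4\sqrt L\log N\le\frac{9L\log N}{\log L}
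=\frac{18L\log(4n)}{\log L}.$$
Apply Lemma \ref{lem:random} again.
\end{proof}

Next we show that, for two states, a binary tree with only short paths makes up
for them in part by having many.

\begin{prop}\label{prop:greedy}
Let $n$ be sufficiently large. If $T$ has $k\ge1$ disjoint rows of length $m$ and
width at least $\sqrt n$, where $(m+1)^k\le n^{1/3}$, then
$\phi_2(T)\le2^{n+1}/(km)$.
\end{prop}

\begin{proof}
For large $n$, Lemma \ref{lem:box} applies with $\delta=1/n$. Start with any
distribution $P$. As long as its support has density at least $1/n$, the support
contains a box, and we replace $P$ by $P-Q$ with $Q$ as in Lemma
\ref{lem:subtract}(2). This keeps $P$ nonnegative and removes more than $km$
patterns from its support, so it happens at most $2^n/(km)$ times. What remains
is a sum of at most $2^n/n\le2^n/(km)$ multiples of point masses.
\end{proof}

\begin{thm}\label{thm:lambda}
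Uniformly over binary trees with $n$ leaves, $\phi_2(T)=O(2^n/\lambda(n))$.
\end{thm}

\begin{proof}
Since $\phi_2(T)\le2^n$, we may assume $n$ is large. Put
$$m=\Big\lfloor\frac{\log n}{8}\Big\rfloor,\qquad
k=\Big\lfloor\frac{\log n}{3\log(m+1)}\Big\rfloor .$$
Then $km\sim\lambda(n)/24$. By Proposition \ref{prop:greedy}, it is enough to
find $k$ disjoint rows of length $m$ and width at least $\sqrt n$. By
\eqref{eq:cut} there are $k$ disjoint subtrees, each containing at least
$n^{3/4}$ leaves of $T$. We find a row in each.

Consider one of them, rooted as in Section \ref{subsec:rows}. Let $\omega(v)$ be
the number of leaves of $T$ below $v$ in this subtree, and let $M$ be the value
at its top vertex $v_0$. Walk down from $v_0$, always moving to a child with the
largest value of $\omega$. Each step keeps at least half of the value. For
$1\le j\le m$, let $v_j$ be the first vertex with $\omega(v_j)\le M4^{-j}$. Then
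$\omega(v_j)\ge\frac12M4^{-j}$ for $0\le j\le m$, and so
$$\omega(v_{j-1})-\omega(v_j)\ge M4^{-j}\ge n^{3/4}n^{-1/4}=\sqrt n .$$
Let $C_j$ consist of the vertices of the subtree below $v_{j-1}$ but not below
$v_j$. Then $C_1,\dots,C_m$ is the required row.
\end{proof}

If the fit need not be exact, a component is useful at every point of its box,
and not only at $km+1$ of them. This gives a bound of the same order as the
parameter count, whatever the shape of the tree.

\begin{thm}\label{thm:approx}
Let $T$ be binary, $\kappa=2$, and $t$ a positive integer. If
$r\ge384\,t\,2^n/n$, then every distribution is within total variation distance
$(3/4)^t$ of $\calm_T^r$.
\end{thm}

\begin{proof}
We show that from any distribution $P$ one can subtract at most $384\cdot2^n/n$
positive multiples of elements of $\calm_T$, leaving a nonnegative function of
total mass at most $3/4$. Doing this $t$ times, and normalizing the sum of all
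that was subtracted, proves the theorem.

For $j\ge0$ let $S_j=\{x:2^{j-2-n}\le P(x)<2^{j-1-n}\}$, so that
$\#S_j\le2^{n+2-j}$. Let $k_j$ be the largest $k\ge1$ with
$2^{k+2}(2j+4)\le n-1$, or $0$ if there is none. Then $2^{k_j}\ge n/(16(j+2))$.
By \eqref{eq:cut} there are $k_j$ disjoint rows of length $1$, the $i$th of width
at least $2^i(2j+4)$. By Lemma \ref{lem:box}, we can remove disjoint boxes of
size $2^{k_j}$ from $S_j$ until what is left has density less than $2^{-2j-3}$.
The total number of boxes is at most
$$\sum_{j\ge0}2^{n+2-j}\cdot\frac{16(j+2)}{n}=384\cdot\frac{2^n}{n}.$$

Patterns in no $S_j$ have total mass at most $1/4$. The uncovered parts of the
$S_j$ have total mass at most $\sum_j2^{-j-4}=1/8$. So the boxes carry mass at
least $5/8$. On each box in $S_j$ subtract the constant $2^{j-2-n}$, as Lemma
\ref{lem:subtract}(1) allows. This removes at least half of the mass on the
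boxes, and $5/16>1/4$.
\end{proof}

It remains to deduce the theorems of the introduction.

\begin{proof}[Proof of Theorem \ref{thm:general}]
The lower bound is in Theorem \ref{thm:lower}. For the upper bound, let $R$ be a
subtree of maximum degree at most $\kappa$ with $L=L_\kappa(T)$ vertices.

Suppose $\kappa\ge3$. By maximality, every internal vertex of $T$ that lies in
$R$ has degree at least $3$ in $R$. So the leaves of $R$ are leaves of $T$, and
their number $\ell$ exceeds $L/2$. Fix the states at the other $n-\ell$ leaves in
all possible ways, and cover the remaining copy of $K^\ell$ by balls as in Lemma
\ref{lem:code}. These balls are free by Lemma \ref{lem:pointer}(1), so
\begin{equation}\label{eq:ball}
\phi_\kappa(T)\le8\kappa^{n-1}/\ell\le16\kappa^{n-1}/L .
\end{equation}

Suppose $\kappa=2$. Then $R$ is a path between two leaves, and deleting its edges
breaks $T$ into a row of length $L$. The $L$ nonzero vectors of a staircase on
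this row are linearly independent. Extend them to a basis of $\ff_2^n$. In this
basis, the translates of the staircase are the balls in the first $L$
coordinates with the other coordinates fixed. Lemmas \ref{lem:code} and
\ref{lem:subtract}(1) give
\begin{equation}\label{eq:path}
\phi_2(T)\le8\cdot2^{n-1}/L ,
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
In part (2), the lower bound is in Theorem \ref{thm:lower}. The upper bound
follows by taking the better of \eqref{eq:path} and Theorem \ref{thm:lambda}.

In part (1), \eqref{eq:dim} with $Y=[n]$ gives
$2\kappa^2n\,\phi_\kappa(T)\ge\kappa^n$, which is the lower bound. If
$3\le\kappa\le5$, then \eqref{eq:ball} with $\ell=n$ gives
$\phi_\kappa(T)\le40\kappa^{n-2}/n$.

Let $\kappa\ge6$. By repeatedly removing a cherry, one finds
$m=\lfloor n/2\rfloor\ge n/3$ disjoint paths joining pairs of leaves of $T$.
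Regard the states at the two ends of each path as one letter in an alphabet of
size $\kappa^2$, and fix the state of the remaining leaf if there is one. Since
$K$ is a union of two sets of size at most $\kappa-3$, Lemma
\ref{lem:pointer}(2) shows that every ball in $(K^2)^m$ is a union of two free
sets. By Lemma \ref{lem:code},
\[
\phi_\kappa(T)\le\kappa^{n-2m}\cdot2\cdot\frac{8\kappa^{2m-2}}{m}
\le\frac{48\,\kappa^{n-2}}{n}.\qedhere
\]
\end{proof}

Neither bound in Theorem \ref{thm:binary}(2) can be improved using only $n$ and
the order of $L$. The bounds already agree when $L\ge n^{1/4}$, so let $n$ be
large and $\log n\le D\le n^{1/4}$. Both of the following trees have
$L=\Theta(D)$.

First, replace the leaves of a $D$-leaf caterpillar by balanced trees of nearly
equal size. Here $\Lambda_T(k)\le D+O(k\log n)$. Lemma \ref{lem:random} and
\eqref{eq:key2}, with $\mu=\sqrt{\log n}$, give
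$\phi_2(T)=\Omega(2^n/(L+\lambda(n)))$. So the upper bound is attained.

Second, join $\lceil\log n\rceil$ trees of the first kind, of nearly equal size,
by a balanced tree. Each of them contains a row of length $D-2$ and width at
least $\sqrt n$. Proposition \ref{prop:greedy}, with
$k=\lfloor\log n/(3\log D)\rfloor$, gives
$\phi_2(T)=O(2^n\log L/(L\log n))$. So the lower bound is attained.

\section{Further Directions}

The last two examples show that the order of $\phi_2(T)$ is not determined by $n$
and the order of $L$. It would be interesting to find a statistic of tree shape
that determines it for all binary trees. Our proofs suggest that such a
statistic should record how many long disjoint paths a tree has, and how many
leaves hang from them. For nonbinary trees and $\kappa\ge3$, we do not know when
the logarithm in Theorem \ref{thm:general} is needed.

Two other questions seem to require new methods. For binary trees and
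$\kappa\ge3$, we do not know whether $n\phi_\kappa(T)/\kappa^{n-2}$ converges as
$n$ grows, or whether the shape of the tree affects the leading constant. Also,
our lower bounds use distributions near the boundary of the simplex. They do not
say how many components are needed to represent exactly a distribution drawn
uniformly from $\Delta$.

\begin{thebibliography}{99}

\bibitem{ARS}
E.~S. Allman, J.~A. Rhodes, and S.~Sullivant.
\newblock When do phylogenetic mixture models mimic other phylogenetic models?
\newblock {\em Syst. Biol.}, 61(6):1049--1059, 2012.

\bibitem{BC}
A.~Taveira Blomenhofer and A.~Casarotti.
\newblock Nondefectivity of invariant secant varieties.
\newblock {\tt arXiv:2312.12335}, 2023.

\bibitem{CFK}
M.~Casanellas, J.~Fern\'andez-S\'anchez, and A.~Kedzierska.
\newblock The space of phylogenetic mixtures for equivariant models.
\newblock {\em Algorithms Mol. Biol.}, 7:33, 2012.

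\bibitem{CGG}
M.~V. Catalisano, A.~V. Geramita, and A.~Gimigliano.
\newblock Secant varieties of $\mathbb P^1\times\dots\times\mathbb P^1$
($n$-times) are not defective for $n\ge5$.
\newblock {\em J. Algebraic Geom.}, 20:295--327, 2011.

\bibitem{CHLL}
G.~Cohen, I.~Honkala, S.~Litsyn, and A.~Lobstein.
\newblock {\em Covering Codes}.
\newblock North-Holland, Amsterdam, 1997.

\bibitem{Dev}
L.~Devroye.
\newblock A note on the height of binary search trees.
\newblock {\em J. ACM}, 33(3):489--498, 1986.

\bibitem{Erd}
P.~Erd\H{o}s.
\newblock On extremal problems of graphs and generalized graphs.
\newblock {\em Israel J. Math.}, 2:183--190, 1964.

\bibitem{FO}
P.~Flajolet and A.~Odlyzko.
\newblock The average height of binary trees and other simple trees.
\newblock {\em J. Comput. System Sci.}, 25(2):171--213, 1982.

\bibitem{KS}
B.~Kagy and S.~Sullivant.
\newblock Identifiability of large phylogenetic mixtures for many phylogenetic
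model structures.
\newblock {\tt arXiv:2508.05832}, 2025.

\bibitem{KT}
N.~H. Katz and T.~Tao.
\newblock Bounds on arithmetic projections, and applications to the {K}akeya
conjecture.
\newblock {\em Math. Res. Lett.}, 6:625--630, 1999.

\bibitem{MS}
F.~A. Matsen and M.~Steel.
\newblock Phylogenetic mixtures on a single tree can mimic a tree of another
topology.
\newblock {\em Syst. Biol.}, 56(5):767--775, 2007.

\bibitem{Mon}
G.~Mont\'ufar.
\newblock Mixture decompositions of exponential families using a decomposition
of their sample spaces.
\newblock {\em Kybernetika}, 49(1):23--39, 2013.

\bibitem{RS}
J.~A. Rhodes and S.~Sullivant.
\newblock Identifiability of large phylogenetic mixture models.
\newblock {\em Bull. Math. Biol.}, 74(1):212--231, 2012.

\bibitem{SSH}
M.~A. Steel, L.~A. Sz\'ekely, and M.~D. Hendy.
\newblock Reconstructing trees when sequence sites evolve at variable rates.
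\newblock {\em J. Comput. Biol.}, 1(2):153--163, 1994.

\end{thebibliography}

\end{document}
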